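# The Prox-Tikhonov algorithm with a nonconvex upper-level potential: convergence and a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Facchinei, Pang, Scutari and Lampariello proved that an inexact Prox-Tikhonov algorithm solves hemivariational inequalities over the solution set $X$ of a monotone variational inequality (VI), provided the upper level consists of a monotone plus map and a convex function. We extend their theorem, for the same algorithm, to upper levels generated by a nonconvex, possibly nonsmooth potential. The VI is then posed on a compact convex set, and the potential must obey a chain rule along Lipschitz curves. Without any error bound, the distance of the iterates from the solution set tends to zero in a weighted mean. It tends to zero along the whole sequence if the data are definable, or if the potential is $C^3$ and $\dim X\le3$. For weakly convex potentials it also does so under a summability condition on the parameters, and for almost every linear perturbation of such a potential the iterates converge to one solution. The dimension bound is sharp: for every slowly vanishing sequence of regularization parameters smaller than the proximal parameter, there is a $C^\infty$ problem in $\mathbb R^4$ whose exact iterates accumulate at non-solutions. In the original monotone setting we remove the auxiliary boundedness and Lipschitz hypotheses.

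**Keywords** Hemivariational inequality · Equilibrium selection · Nonconvex hierarchical optimization · Tikhonov regularization · Morse–Sard theorem

**Mathematics Subject Classification** 90C33 · 90C26 · 49J52 · 65K15

## 1 Introduction

Given a closed convex set $K\subseteq\mathbb R^n$ and a continuous monotone map $F:K\to\mathbb R^n$, the variational inequality VI$(K,F)$ has the closed convex solution set
$$X\triangleq\{x\in K\mid F(x)^T(y-x)\ge0\ \ \forall y\in K\}.$$
Usually $X$ has no explicit description, so one cannot project onto it. We want to select a point of $X$ by means of a second inequality. Let $\Phi$ be a continuous map and $h$ a locally Lipschitz function, and put $G\triangleq\Phi+\partial h$, where $\partial$ is the Clarke subdifferential. The VI-constrained hemivariational inequality is the problem
$$\text{find }x\in X\text{ and }g\in G(x)\text{ such that }g^T(y-x)\ge0\quad\forall y\in X.\tag{1}$$
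We denote the set of its solutions $x$ by $S$. For convex $h$, this is the problem introduced by Facchinei, Pang, Scutari and Lampariello [16]. If $\Phi=\nabla\psi$ with $\psi$ of class $C^1$ near $K$, we call $\varphi\triangleq\psi+h$ a *potential*. Then $G=\partial\varphi$, and $S$ is the set of stationary points of $\varphi$ on $X$.

The main convergence result of [16], Theorem 2 there, concerns an algorithm that solves one regularized problem on $K$ per iteration. It shows that $\operatorname{dist}(x_k,S)\to0$ when $\Phi$ is monotone plus and $h$ is convex, under some boundedness and Lipschitz hypotheses. This excludes natural selection criteria. For instance, in the power control game of [16] the quantity of interest is the sum-rate, which is not concave, and the authors optimize a linear surrogate. We ask what the algorithm does when it is applied directly to a nonconvex potential.

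Our contributions are the following. In the first four, $K$ is compact and $\varphi$ obeys the chain rule of Definition 1.

- For every continuous monotone $F$, the weighted mean of $\operatorname{dist}(x_k,S)$ tends to zero.
- The distance itself tends to zero if $X$ and $\varphi$ are definable (for example, semialgebraic), or if $\varphi$ is $C^3$ and $\dim X\le3$.
- For every $F$ there are parameters for which the distance tends to zero for all weakly convex $\varphi$. Under a Hölder error bound, regularization parameters of order $1/k$ will do.
- For weakly convex $\varphi$ and almost every $c$, the iterates for the potential $\varphi+c^T(\cdot)$ converge to a single solution.
- In dimension four, no sequence of regularization parameters below the proximal parameter works for all $F$, even when $\varphi=-\frac12\|\cdot\|^2$ and $F$ is the gradient of a $C^\infty$ convex function.
- In the setting of [16], the only boundedness needed is that of $S$, and no Lipschitz constants are needed. Our Theorem 1 therefore contains [16, Theorem 2].

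Section 2 gives definitions and discusses earlier work. Section 3 states the algorithm and identifies its limiting dynamics. Section 4 proves the main theorem, and Sect. 5 constructs the counterexample. Section 6 returns to power control.

## 2 Background results and related works

We write $\Pi_D$ and $N_D$ for the projection onto, and the normal cone to, a closed convex set $D$. A monotone map $\Phi$ is *monotone plus* if $[\Phi(x)-\Phi(y)]^T(x-y)=0$ implies $\Phi(x)=\Phi(y)$. When we call $h$ convex, we mean that it is convex on an open convex set containing $K$.

**Definition 1** A function $\varphi$, locally Lipschitz near $K$,

- *obeys the chain rule* if, for every Lipschitz curve $z$ in $K$ and almost every $t$, we have $(\varphi\circ z)'(t)=g^Tz'(t)$ for all $g\in\partial\varphi(z(t))$;
- is *weakly convex* if, for some $\rho>0$,
$$\varphi(y)\ge\varphi(x)+g^T(y-x)-\tfrac\rho2\|y-x\|^2\qquad\forall x,y\in K,\ g\in\partial\varphi(x).\tag{2}$$

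"Definable" refers to a fixed o-minimal structure [13], such as the semialgebraic sets or the structure generated by the exponential function. The chain rule holds for subdifferentially regular functions, including sums of a $C^1$ and a convex function, and for definable functions [12, Sect. 5]. It also follows from (2), applied with $x=z(t)$ and $y=z(t\pm s)$. On a compact $K$, the sum of a $C^2$ and a convex function is weakly convex.

The following assumptions hold throughout.

- (A) $K$ is closed and convex.
- (B) $F:K\to\mathbb R^n$ is continuous and monotone.
- (C) $X\neq\emptyset$.
- (D) $\Phi:K\to\mathbb R^n$ is continuous, and $h$ is locally Lipschitz on an open set containing $K$.

Under (D), the map $G$ is locally bounded and has a closed graph and nonempty convex values.

Building on Cabot [8], the authors of [16] assume in addition that $\Phi$ is monotone plus, that $h$ is convex, that $S$ is nonempty and bounded, and that the set
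$$L\triangleq\{x\in K\mid\exists y\in S:\ \Phi(x)^T(y-x)+h(y)-h(x)>0\}$$
is bounded. For inexact steps they also require $K$ to be bounded and the data to be Lipschitz. They treat a smooth nonconvex objective by an outer descent loop, each iteration of which needs the exact solution of a convex VI-constrained problem [16, Sect. 6].

Later work has obtained Hilbert space versions, and convergence and gap estimates for averaged iterates without the plus property [7, 10, 15, 19, 20, 22]. In these results the upper level is monotone.

The closest results for a nonconvex upper level are those of [21, 22]. Samadi and Yousefian [22] give a double-loop inexact projection method for a smooth objective over the solutions of a Lipschitz monotone VI, assuming weak sharpness. Merchav and Sabach [21] need neither an error bound nor compactness. However, their lower level is a convex minimization problem whose objective values enter the algorithm, and their $O(k^{-1/3})$ guarantee concerns a selected iterate. Both papers give rates, which we do not. Our results cover arbitrary continuous monotone $F$ and nonsmooth potentials that need not be weakly convex, and they concern the whole sequence produced by the original algorithm.

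Several of our tools come from elsewhere. The passage to a limiting differential inclusion, and the use of a Sard condition in Proposition 2, follow [4, 12]. Projected dynamics arising from an iterative projection scheme appear in [23]. Criticality in a time-averaged sense was proved for the subgradient method in [6]. The use of a Moreau envelope as a Lyapunov function is from [11], and condition C3 below is in the spirit of [2]. Minty's parametrization was applied to generic linear perturbations in [14].

The counterexample starts from Whitney's observation that a function can vary along an arc of critical points [24], whose relevance to gradient flows is known [18]. A threshold between dimensions three and four occurs for critical values of distance functions [17], and counterexamples are built from nested convex sets in [5]. The new difficulty here is to make a fixed monotone lower level drive the *exact* iterates along such an arc infinitely often, for prescribed parameters.

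## 3 The algorithm and its limit curves

The implicit version of the following scheme is the algorithm of [16], with its stopping test omitted. We also allow an explicit version, which is a form of hybrid steepest descent [25].

---

**Algorithm 1: Inexact Prox-Tikhonov Algorithm**

(S.0) Choose $\alpha>0$, $x_0\in K$, and sequences $\varepsilon_k>0$ and $e_k\ge0$. Set $k=0$.

(S.1) Let $\bar x_{k+1}\in K$ satisfy
$$[F(\bar x_{k+1})+\varepsilon_kg_k+\alpha(\bar x_{k+1}-x_k)]^T(y-\bar x_{k+1})\ge0\quad\forall y\in K,\tag{3}$$
where $g_k\in G(\bar x_{k+1})$ (*implicit step*) or $g_k\in G(x_k)$ (*explicit step*).

(S.2) Choose $x_{k+1}\in K$ with $\|x_{k+1}-\bar x_{k+1}\|\le e_k$. Set $k\leftarrow k+1$ and go to (S.1).

---

The explicit step is always a strongly monotone VI. The implicit step is strongly monotone if $G$ is monotone, or if $G=\partial\varphi$ with $\varphi$ satisfying (2) and $\varepsilon_k\rho<\alpha$. It has a solution whenever $K$ is bounded [9]. We keep the parameter conditions of [16]:

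- C1: $\varepsilon_k\to0$ and $\sum_k\varepsilon_k=\infty$;
- C2: $e_k/\varepsilon_k\to0$.

Put $\lambda_k\triangleq\varepsilon_k/\alpha$, and let $Jp$ be the solution of VI$(K,F+\alpha(\cdot-p))$. Then (3) says that $\bar x_{k+1}=J(x_k-\lambda_kg_k)$. Since $J$ is a resolvent, both $J$ and $I-J$ are nonexpansive, the fixed point set of $J$ is $X$, and
$$\|Jp-y\|^2\le\|p-y\|^2-\|p-Jp\|^2\qquad\forall y\in X.\tag{4}$$

For the rest of this section, $K$ is bounded and C1 and C2 hold. Let $\Delta$ be the diameter of $K$, let $M$ bound $G$ on $K$, and let $\Lambda$ be the set of limit points of $\{x_k\}$.

**Lemma 1** *We have $\operatorname{dist}(x_k,X)\to0$ and $\|x_{k+1}-x_k\|\to0$. Moreover, with $\eta_k\triangleq2M^2\lambda_k^2+2\Delta e_k=o(\lambda_k)$,*
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\lambda_kg_k^T(x_k-y)-\tfrac12\|x_k-Jx_k\|^2+\eta_k\quad\forall y\in X.\tag{5}$$

*Proof* Write $d=\operatorname{dist}(\cdot,X)$. By (4), $d(Jx)^2\le d(x)^2-\|x-Jx\|^2$. Hence $\|x-Jx\|\le d(x)$, and $d(Jx)<d(x)$ for $x\notin X$.

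Fix $r>0$. By compactness there is $c>0$ such that $d(Jx)\le d(x)-c$ whenever $x\in K$ and $d(x)\ge r$. Also $\|x_{k+1}-Jx_k\|\le M\lambda_k+e_k\to0$. So, for large $k$,
$$d(x_{k+1})\le\max\{2r,\ d(x_k)-c/2\},$$
which gives $\limsup d(x_k)\le2r$. Thus $d(x_k)\to0$, and $\|x_{k+1}-x_k\|\le d(x_k)+M\lambda_k+e_k\to0$.

For (5), apply (4) to $p=x_k-\lambda_kg_k$, expand $\|p-y\|^2$, and use
$$\|x_k-Jx_k\|^2\le2\|p-Jp\|^2+2M^2\lambda_k^2,\qquad\|x_{k+1}-y\|^2\le\|\bar x_{k+1}-y\|^2+2\Delta e_k.\qquad\square$$

Set $t_k\triangleq\sum_{i<k}\lambda_i$, and define $x(t)=x_k$ and $g(t)=g_k$ for $t\in[t_k,t_{k+1})$. A *limit curve* is a locally uniform limit on $[0,\infty)$ of translates $x(\tau_j+\cdot)$ with $\tau_j\to\infty$. We have no bound of order $\lambda_k$ on $\|x_{k+1}-x_k\|$, so the usual compactness argument is unavailable. We use (5) instead.

**Proposition 1** *Every sequence $\tau_j\to\infty$ has a subsequence that defines a limit curve. Every limit curve $z$ is Lipschitz and takes values in $\Lambda\subseteq X$. There is a measurable $\gamma$ such that, for almost every $t$,*
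$$\gamma(t)\in G(z(t)),\qquad-z'(t)-\gamma(t)\in N_X(z(t)),\qquad\gamma(t)^Tz'(t)=-\|z'(t)\|^2.\tag{6}$$

*Proof* Fix $T>0$. Summing (5) gives
$$\|x(\tau+t)-y\|^2\le\|x(\tau+s)-y\|^2-2\int_{\tau+s}^{\tau+t}g(u)^T(x(u)-y)\,du+o(1)\tag{7}$$
as $\tau\to\infty$, uniformly in $0\le s\le t\le T$ and $y\in X$. The error term collects the $\eta_k$ and the two incomplete intervals at the ends. The choice $y=\Pi_Xx(\tau+s)$ and Lemma 1 yield
$$\|x(\tau+t)-x(\tau+s)\|\le\sqrt{2M\Delta(t-s)}+o(1).$$
A diagonal subsequence that converges at rational times therefore converges locally uniformly to a continuous curve. Clearly every limit curve $z$ takes values in $\Lambda$.

Along a further subsequence, $g(\tau_j+\cdot)$ converges weakly in every $L^2(0,T)$ to some $\gamma$. Since $\|\bar x_{k+1}-x_k\|\to0$ and $G$ is bounded with closed graph, $\operatorname{dist}(g(\tau_j+t),G(z(t)))\to0$ for each $t$. Mazur's lemma and the convexity of $G(z(t))$ give $\gamma(t)\in G(z(t))$ almost everywhere. In the limit, (7) becomes
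$$\|z(t)-y\|^2\le\|z(s)-y\|^2-2\int_s^t\gamma(u)^T(z(u)-y)\,du\qquad\forall y\in X.\tag{8}$$

Take $y=z(s)$ and let $R=\max_{[s,t]}\|z-z(s)\|$. Then $R^2\le2M(t-s)R$, so $z$ is Lipschitz. Let $s>0$ be a Lebesgue point of $\gamma$ at which $z$ is differentiable. Dividing (8) by $t-s$ and letting $t\downarrow s$, we get $(z'(s)+\gamma(s))^T(y-z(s))\ge0$ for all $y\in X$. This is the second assertion in (6). The third follows by taking $y=z(s\pm u)$ and letting $u\downarrow0$. $\square$

Now suppose that there is a potential $\varphi$ obeying the chain rule. Then $S$ is compact, and it is nonempty because it contains the minimizers of $\varphi$ on $X$. For $x\in X$, put
$$\sigma(x)\triangleq\operatorname{dist}(0,G(x)+N_X(x)).$$
This function vanishes exactly on $S$. It is lower semicontinuous, because $G$ is bounded and both $G$ and $N_X$ have closed graphs. By (6), $(\varphi\circ z)'=-\|z'\|^2\le-\sigma(z)^2$ almost everywhere. Hence every limit curve satisfies
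$$\varphi(z(T))+\int_0^T\sigma(z(t))^2\,dt\le\varphi(z(0))\qquad\forall T>0.\tag{9}$$
In particular, if $z(0)\notin S$, then $\varphi(z(T))<\varphi(z(0))$ for all $T>0$.

**Proposition 2** *Suppose that $\varphi$ obeys the chain rule and that $\varphi(S\cap\Lambda)$ has empty interior. Then $\{\varphi(x_k)\}$ converges and $\Lambda\subseteq S$.*

*Proof* If $\{\varphi(x_k)\}$ does not converge, choose $a\notin\varphi(S\cap\Lambda)$ and $b$ with $\liminf\varphi(x_k)<a<b<\limsup\varphi(x_k)$. There are indices $k_j<l_j$, with $k_j\to\infty$, such that
$$\varphi(x_{k_j})<a,\qquad\varphi(x_{l_j})>b,\qquad\varphi(x_k)\ge a\ \text{ for }k_j<k\le l_j.$$
Lemma 1 gives $\varphi(x_{k_j})\to a$. Pass to a subsequence for which $\tau_j=t_{k_j}$ defines a limit curve $z$ and $t_{l_j}-t_{k_j}\to T\in[0,\infty]$. Then $\varphi(z(0))=a$, so $z(0)\notin S$.

If $T>0$, then $\varphi(z(t))\ge a$ on $(0,T)$, contradicting (9). If $T=0$, uniform convergence gives $\varphi(z(0))\ge b$, which is also impossible.

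Thus $\{\varphi(x_k)\}$ converges, and $\varphi$ is constant on $\Lambda$. Each point of $\Lambda$ is the initial point of a limit curve, and this curve stays in $\Lambda$. By (9), the point belongs to $S$. $\square$

## 4 The main convergence theorem

We need three more lemmas. The first is a borderline Morse–Sard estimate of a known kind (compare [3]); we include a proof.

**Lemma 2** *Let $E\subset\mathbb R^2$ be compact, and let $u:E\to\mathbb R$ satisfy $|u(a)-u(b)|\le C\|a-b\|^2$. Then $u(E)$ has measure zero.*

*Proof* Let $E_\ell$ be the union of those closed squares of a grid of side $\ell$ that meet $E$. Since $E$ is compact, $|E_\ell\setminus E|\to0$ as $\ell\to0$. Divide each of these squares into $m^2$ equal subsquares.

If all subsquares of a square meet $E$, then any two points of $E$ in that square are joined by a chain in $E$ with at most $2m$ steps, each of length at most $\sqrt5\,\ell/m$. So $u$ oscillates there by at most $10C\ell^2/m$. In any other square the oscillation is at most $2C\ell^2$, and the square contributes area at least $\ell^2/m^2$ to $E_\ell\setminus E$. Therefore
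$$|u(E)|\le10C|E_\ell|/m+2Cm^2|E_\ell\setminus E|.$$
Let $\ell\to0$ and then $m\to\infty$. $\square$

**Lemma 3** *Let $K$ be bounded and let $\varphi$ be a potential.*

1. *If $X$ and $\varphi$ are definable, then $\varphi(S)$ is finite.*
2. *If $\dim X\le2$ and $\varphi$ is weakly convex, or if $\dim X\le3$ and $\varphi$ is $C^3$ near $K$, then $\varphi(S)$ has measure zero.*
3. *If $\varphi$ is weakly convex, then for almost every $c\in\mathbb R^n$ the function $\varphi+c^T(\cdot)$ has finitely many stationary points on $X$.*

*Proof* 1. The set $S$ is described by a first-order formula, so it is definable. It is therefore a finite union of connected $C^1$ manifolds [13]. Let $z$ be a $C^1$ curve in one of them. For each $t$ there is $g\in\partial\varphi(z(t))$ with $-g\in N_X(z(t))$, and at interior times this forces $g^Tz'(t)=0$. By the chain rule, $\varphi$ is constant on each manifold.

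2\. In both cases (2) holds. Together with (1), it gives
$$|\varphi(x)-\varphi(y)|\le\tfrac\rho2\|x-y\|^2\qquad\forall x,y\in S.$$
If $\dim X\le2$, Lemma 2 applies directly.

If $\dim X=3$, work in the affine hull of $X$. The points of $S$ interior to $X$ are critical points of a $C^3$ function of three variables, so their values form a null set by the Morse–Sard theorem. For the remaining points, enclose $X$ in a cube. Following an outer normal ray shows that each boundary point of $X$ is the projection of a point on the surface of the cube. For each of the six faces $Q$, apply Lemma 2 to $E=\{a\in Q\mid\Pi_Xa\in S\}$ and $u=\varphi\circ\Pi_X$.

3\. Consider the pairs $(x,v)$ with $x\in X$ and $v\in\partial\varphi(x)+N_X(x)$. By (2), any two of them satisfy $(v-v')^T(x-x')\ge-\rho\|x-x'\|^2$. With $p=v+(1+\rho)x$, this gives $\|x-x'\|\le\|p-p'\|$. Hence $v$ is a Lipschitz function of $p$; extend it to a Lipschitz map $V:\mathbb R^n\to\mathbb R^n$. For every ball $B$, the area formula gives
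$$\int\#\big(B\cap V^{-1}(w)\big)\,dw=\int_B|\det\nabla V|<\infty.$$
So, for almost every $c$, the fibre $V^{-1}(-c)$ meets every bounded set in finitely many points. This fibre contains $-c+(1+\rho)x$ for each stationary point $x$ of $\varphi+c^T(\cdot)$ on $X$, and $X$ is bounded. $\square$

When nothing is known about $\varphi(S)$, one can restrict the parameters instead. For bounded $K$, define the nondecreasing function
$$\omega(t)\triangleq t^2+\max_{x\in K}\big\{t\operatorname{dist}(x,X)-\tfrac12\|x-Jx\|^2\big\}\ \ge t^2,\qquad t>0,$$
and consider the condition

- C3: $\sum_ke_k<\infty$, and $\sum_k\omega(C\varepsilon_k)<\infty$ for every $C>0$.

This condition does not involve the upper level.

**Lemma 4** *Let $K$ be bounded. For every $F$ and $\alpha$ there is a nonincreasing sequence $\{\varepsilon_k\}$ which, with $e_k=\varepsilon_k^2$, satisfies C1–C3. If $\operatorname{dist}(x,X)\le c\|x-Jx\|^q$ on $K$ for some $c>0$ and $q\in(0,1]$, one can take $\varepsilon_k=\varepsilon_0/(k+1)$.*

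*Proof* For each $r>0$, the residual $\|x-Jx\|$ is bounded away from zero on $\{x\in K\mid\operatorname{dist}(x,X)\ge r\}$. Hence $\omega(t)\le t^2+rt$ for small $t$, and so $\omega(t)=o(t)$. Choose $s_j\downarrow0$ with $s_j\le1$ and $\omega(js_j)\le2^{-j}s_j$. The sequence in which each $s_j$ is repeated $\lceil1/s_j\rceil$ times has the required properties. Under the error bound, maximizing $ctu^q-u^2/2$ over $u\ge0$ gives $\omega(t)=O(t^{2/(2-q)})$ as $t\to0$, and this exponent exceeds one. $\square$

We can now prove the main result.

**Theorem 1** *Assume (A)–(D), C1 and C2, and let $\{x_k\}$ be generated by Algorithm 1.*

*(a) If $\Phi$ is monotone plus, $h$ is convex, $S$ is nonempty and bounded, and the steps are implicit, then $\operatorname{dist}(x_k,S)\to0$.*

*For (b)–(d), assume instead that $K$ is bounded and that there is a potential $\varphi$ obeying the chain rule. Both kinds of step are allowed.*

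*(b) We have $\operatorname{dist}(x_k,X)\to0$ and*
$$\lim_{k\to\infty}\frac{\sum_{i\le k}\varepsilon_i\operatorname{dist}(x_i,S)}{\sum_{i\le k}\varepsilon_i}=0.$$

*(c) In each of the following cases, $\operatorname{dist}(x_k,S)\to0$ and $\{\varphi(x_k)\}$ converges:*

- *(i) $X$ and $\varphi$ are definable;*
- *(ii) $\dim X\le3$ and $\varphi$ is $C^3$ near $K$, or $\dim X\le2$ and $\varphi$ is weakly convex;*
- *(iii) $\varphi$ is weakly convex and C3 holds.*

*(d) If $\varphi$ is weakly convex, there is a null set $\mathcal N\subset\mathbb R^n$, depending only on $X$ and $\varphi$, with the following property. For $c\notin\mathcal N$, every sequence generated for the potential $\varphi+c^T(\cdot)$ converges to a solution of the corresponding problem (1).*

*Proof* (a) The set $S$ is compact and convex. Write $\delta=\operatorname{dist}(\cdot,S)$. Let $T_kx$ be the exact implicit step from $x\in K$ at iteration $k$. Since $F$ and $G$ are monotone, $T_k$ is nonexpansive.

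Let $u=T_kx$, with associated $g\in G(u)$, and let $y\in S$. Since $F(u)^T(u-y)\ge0$, inequality (3) gives $(u-x)^T(u-y)\le-\lambda_kg^T(u-y)$. Equivalently,
$$\|u-y\|^2+\|u-x\|^2\le\|x-y\|^2-2\lambda_kg^T(u-y).\tag{10}$$
If $M_0$ bounds $G$ on $S$, monotonicity gives $g^T(u-y)\ge-M_0\|u-y\|$. The first form of the inequality then yields $\|u-y\|\le\|x-y\|+M_0\lambda_k$, so
$$\delta(T_kx)\le\delta(x)+M_0\lambda_k.\tag{11}$$

Fix $r>0$. We claim that, for some $c>0$ and all large $k$,
$$\delta(T_kx)\le\delta(x)-c\lambda_k\qquad\text{for all }x\in K\text{ with }\delta(x)\ge r.\tag{12}$$
It suffices to treat $\delta(x)=r$. Indeed, let $x'$ be the point of the segment $[\Pi_Sx,x]$ with $\delta(x')=r$. Nonexpansiveness gives $\delta(T_kx)\le\delta(T_kx')+\delta(x)-r$.

If the claim fails, there are $k_j\to\infty$ and $x^j\in K$ such that $\delta(x^j)=r$ and $u^j=T_{k_j}x^j$ satisfies $\delta(u^j)>r-\lambda_{k_j}/j$. With $y^j=\Pi_Sx^j$, inequality (10) gives, for large $j$,
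$$\|u^j-x^j\|^2+2\lambda_{k_j}(g^j)^T(u^j-y^j)\le2r\lambda_{k_j}/j.$$
All these sequences are bounded, by (11) and the local boundedness of $G$. Along a subsequence, therefore, $x^j$ and $u^j$ have a common limit $\bar x$, $y^j\to\bar y\in S$, and $g^j\to\bar g\in G(\bar x)$, with $\bar g^T(\bar x-\bar y)\le0$. From $u^j=J(x^j-\lambda_{k_j}g^j)$ we get $\bar x\in X$. By convexity of $h$,
$$\Phi(\bar x)^T(\bar y-\bar x)+h(\bar y)-h(\bar x)\ge0.$$
For monotone plus $\Phi$ and convex $h$, a point $\bar x\in X$ satisfying this inequality for some $\bar y\in S$ belongs to $S$ [16, Lemma 5]. This contradicts $\delta(\bar x)=r$ and proves (12).

By (11), (12) and C2, we have $\delta(x_{k+1})\le\max\{2r,\ \delta(x_k)-c\lambda_k/2\}$ for large $k$. Condition C1 then gives $\limsup\delta(x_k)\le2r$, and $r$ was arbitrary.

(b) The first assertion is in Lemma 1. Fix $r>0$. By lower semicontinuity there is $\mu>0$ such that $\sigma(x)^2\ge\mu$ whenever $x\in X$ and $\operatorname{dist}(x,S)\ge r$. Since $\varphi$ is $M$-Lipschitz on $K$, (9) shows that a limit curve spends time at most $M\Delta/\mu$ at such points. By Proposition 1, for every $T>0$,
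$$\limsup_{\tau\to\infty}\int_\tau^{\tau+T}\operatorname{dist}(x(t),S)\,dt\le rT+M\Delta^2/\mu.$$
Splitting $[0,t]$ into intervals of length $T$, we obtain
$$\limsup_{t\to\infty}\frac1t\int_0^t\operatorname{dist}(x(u),S)\,du\le r+\frac{M\Delta^2}{\mu T}.$$
Let $T\to\infty$ and then $r\to0$. For $t=t_{k+1}$, the mean on the left is the quotient in (b).

(c) Cases (i) and (ii) follow from Lemma 3 and Proposition 2. For (iii), consider the continuous function
$$W(x)\triangleq\min_{y\in X}\{\varphi(y)+\rho\|y-x\|^2\},\qquad x\in K.$$
Let $y_k$ attain this minimum at $x_k$, and put $d_k=\operatorname{dist}(x_k,X)$. Comparison with $y=\Pi_Xx_k$ gives
$$\varphi(x_k)-\varphi(y_k)\ge\rho\|x_k-y_k\|^2-(M+\rho\Delta)d_k.$$
The vector $g_k$ is a subgradient at a point of $K$ within distance $d_k+M\lambda_k$ of $x_k$. Applying (2) at that point, we obtain
$$g_k^T(x_k-y_k)\ge\tfrac\rho2\|x_k-y_k\|^2-C(d_k+\lambda_k),$$
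where $C$ depends only on $M$, $\rho$ and $\Delta$. Now use $W(x_{k+1})\le\varphi(y_k)+\rho\|x_{k+1}-y_k\|^2$, inequality (5), and the definition of $\omega$:
$$W(x_{k+1})\le W(x_k)-\rho^2\lambda_k\|x_k-y_k\|^2+\rho\big[\omega(2C\lambda_k)+2C\lambda_k^2+\eta_k\big].$$
The bracket is summable by C3. Hence $\{W(x_k)\}$ converges and $\sum_k\lambda_k\|x_k-y_k\|^2<\infty$.

Since $\varphi(x_k)-W(x_k)\le M\|x_k-y_k\|$, it follows that
$$\int_0^\infty\big(\varphi(x(t))-W(x(t))\big)_+^2\,dt<\infty.$$
So $\varphi\le W$ along every limit curve, and hence on $\Lambda$. This means that each $\bar x\in\Lambda$ minimizes $\varphi+\rho\|\cdot-\bar x\|^2$ on $X$. Therefore $\bar x\in S$ and $\varphi(\bar x)=W(\bar x)=\lim W(x_k)$.

(d) Let $\mathcal N$ be the exceptional set of Lemma 3(3). For $c\notin\mathcal N$ the solution set is finite, and by Proposition 2 it contains $\Lambda$. Since $\|x_{k+1}-x_k\|\to0$, the finite set $\Lambda$ is a single point. $\square$

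*Remark 1* Part (a) gives the conclusion of [16, Theorem 2] without assuming that $L$ or $K$ is bounded or that the data are Lipschitz. In (c)(i), the set $X$ is definable whenever $K$ and $F$ are. In (c)(ii), the ambient dimension $n$ is arbitrary.

## 5 A counterexample in dimension four

Throughout this section, $n=4$ and $\varphi(x)=-\frac12\|x\|^2$. A point $y$ of a convex set $D$ is stationary on $D$ exactly when $y^T(w-y)\le0$ for all $w\in D$.

The lower level will be a sum of penalties for a decreasing sequence of convex sets, with rapidly decreasing weights. As $\varepsilon_k$ tends to zero, these penalties take effect one after another, and each moves the iterates to a new stationary point. We need three lemmas.

**Lemma 5** *There are $\kappa>0$, an interval $[a_0,a_1]$ with $a_0<a_1$, and a continuous map $u$ from this interval to the unit sphere of $\mathbb R^4$ with the following properties. The curve $p(a)\triangleq e^{-\kappa a}u(a)$ lies in the unit ball and satisfies $p(a)^Tp(b)\le\|p(a)\|^2$ for all $a,b$. Its endpoints $Q\triangleq p(a_0)$ and $P\triangleq p(a_1)$ are distinct and satisfy $P^T(Q-P)=0$.*

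*Proof* By a theorem of Assouad [1, Sect. 4], the interval $[0,1]$ with the metric $|a-b|^\beta$ has a bi-Lipschitz embedding in $\mathbb R^m$ whenever $1/m<\beta<1$. Take $m=3$ and $\beta=2/5$, and compose with a bi-Lipschitz map into a small spherical cap. We get a continuous map $u$ into the unit sphere of $\mathbb R^4$ with $u(a)^Tu(b)>0$ and $\|u(a)-u(b)\|\ge c|a-b|^{2/5}$. For $a\ne b$,
$$\frac{-\log\big(u(a)^Tu(b)\big)}{|a-b|}\ge\frac{\|u(a)-u(b)\|^2}{2|a-b|}\ge\frac{c^2}2|a-b|^{-1/5}.$$
The left side thus tends to infinity near the diagonal, and attains a positive minimum $\kappa$ at some pair $a_0<a_1$. Then
$$p(a)^Tp(b)\le e^{-\kappa(a+b+|a-b|)}\le e^{-2\kappa a}=\|p(a)\|^2,$$
with equality throughout for $a=a_1$ and $b=a_0$. $\square$

Define
$$C\triangleq\{y\mid\|y\|\le1,\ \ p(a)^Ty\le\|p(a)\|^2\ \ \forall a\in[a_0,a_1]\}.$$
This compact convex set contains the curve $p$ and has $0$ in its interior. For $0<s'<s$ we have $s'C\subset\operatorname{int}(sC)$, and
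$$(sp(a))^T(y-sp(a))<0\qquad\forall y\in s'C,\ a\in[a_0,a_1].\tag{13}$$

For compact convex sets $D'\subseteq D$ and points $z\in D$, $z'\in D'$, we speak of a *transition* $(D,z)\to(D',z')$ if there are a compact convex set $Z\subseteq D'$ and a radius $r>0$ such that

- (T1) $\operatorname{dist}(z,Z)<r$;
- (T2) $y^T(y-\Pi_Zy)<0$ for all $y\in D$ with $\operatorname{dist}(y,Z)=r$;
- (T3) $z'$ is the only stationary point on $D'$ at distance at most $r$ from $Z$.

**Lemma 6** *There is an infinite chain of transitions $(D_0,z_0)\to(D_1,z_1)\to\cdots$ in which $D_0$ is a simplex, $z_0$ is stationary on $D_0$, and $\bigcap_iD_i=C$. Along a subsequence of these transitions, the initial points tend to $P$, the final points tend to $Q$, the sets $Z$ tend to the segment $[P,Q]$ in Hausdorff distance, and the radii tend to zero.*

*Proof* *Short transitions.* Call $z\in D$ *$\theta$-sharp* for $D$, where $\theta>0$, if
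$$z^T(y-z)\le-\theta\|y-z\|\qquad\forall y\in D.$$
This inequality defines a convex cone with apex $z$, so it passes to convex hulls. In particular, if $z^T(y-z)<0$ on a compact set $E$, then $z$ is sharp for $\operatorname{conv}(E\cup\{z\})$.

Suppose that $D'\subseteq D$ lie in the ball of radius $R$ about $0$, and that $z$ and $z'$ are $\theta$-sharp for $D$ and $D'$ respectively. We claim that
$$\|z-z'\|\le\min\{\theta/4,\ \theta^2/(8R)\}\quad\Longrightarrow\quad(D,z)\to(D',z').\tag{14}$$
Take $Z=\{z'\}$ and $r=\theta/2$, so that (T1) holds. If $y\in D$ and $\|y-z'\|=r$, then $s=\|y-z\|$ lies in $[\theta/4,3\theta/4]$, and
$$y^T(y-z')\le s^2-\theta s+R\|z-z'\|\le-\tfrac3{16}\theta^2+\tfrac18\theta^2<0.$$
This is (T2). If $y\in D'$ and $0<\|y-z'\|\le r$, sharpness gives $y^T(z'-y)>0$, so $y$ is not stationary. Since $z'$ is stationary, (T3) holds.

*From $P$ to $Q$ along the segment.* Fix numbers $s_1>s_1'>s_2>s_2'>\cdots$ tending to $1$. Put $P_j=s_jP$, $Q_j=s_jQ$, $v_j=Q_j-P_j$ and $C_j=s_j'C$. For $\tau\in[0,1/2]$, define
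$$Z_j=[P_j+\tau v_j,\ Q_j],\qquad B_j=\operatorname{conv}(C_j\cup Z_j),\qquad A_j=\operatorname{conv}\big(C_j\cup\{(1+\tau)P_j,\ Q_j\}\big).$$
Since $0\in C_j$, we have $B_j\subseteq A_j$. By (13), there is $m>0$ such that $P_j^T(b-P_j)\le-m$ and $Q_j^T(b-Q_j)\le-m$ for all $b\in C_j$.

Write $y\in B_j$ as $(1-\mu)\zeta+\mu b$, with $\zeta\in Z_j$, $b\in C_j$ and $\mu\in[0,1]$. Let $w=\Pi_{Z_j}y$. Then $\|y-w\|\le\|y-\zeta\|\le2s_j\mu$. If $w\ne Q_j$, the projection inequality gives $v_j^T(y-w)\le0$. Since $P_j^Tv_j=0$,
$$w^T(y-w)\le P_j^T(y-w)=\mu P_j^T(b-P_j)\le-\mu m.$$
If $w=Q_j$, the same bound follows from $Q_j^T(\zeta-Q_j)\le0$. Thus, with $\theta=m/(2s_j)$, which does not depend on $\tau$,
$$y^T(y-w)\le\|y-w\|\,(\|y-w\|-\theta)\qquad\forall y\in B_j.\tag{15}$$

Fix $0<r_j<\min\{\theta,1/j\}$. For $\tau=0$ we have $A_j=B_j$, so (15) gives (T2) for $A_j$, $Z_j$ and $r_j$. The sets depend continuously on $\tau$, so by compactness (T2) persists for small $\tau>0$. For small $\tau$, (T1) also holds with $z=(1+\tau)P_j$.

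By (15), a stationary point on $B_j$ at distance at most $r_j$ from $Z_j$ lies in $Z_j$. A point $y=P_j+tv_j$ with $0<t<1$ is not stationary, because
$$y^T(Q_j-y)=t(1-t)\|v_j\|^2>0.\tag{16}$$
The point $Q_j$ is sharp for $B_j$, since $Q_j^T(y-Q_j)<0$ on $C_j$ and at the other endpoint of $Z_j$. So (T3) holds with $z'=Q_j$ when $\tau>0$.

Fix such a small $\tau=\tau_j\in(0,1/j)$, requiring also $(1+\tau_j)s_j<s_{j-1}'$ if $j>1$. With $\hat P_j=(1+\tau_j)P_j$, we have the transition
$$(A_j,\hat P_j)\to(B_j,Q_j).\tag{17}$$

*From $Q$ back to $P$ along the curve.* Choose $s$ with $(1+\tau_{j+1})s_{j+1}<s<s_j'$, and put $E=C_{j+1}\cup\{Q_{j+1}\}\subseteq s_{j+1}C$. Consider the path that runs radially from $Q_j$ to $sQ$, then along $sp(a)$ to $sP$, and then radially to $\hat P_{j+1}$. By (13), each of its points $q$ satisfies $q^T(y-q)<0$ for all $y\in E$. Its first piece lies in $B_j$, and the other two lie in $\operatorname{int}C_j$.

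In the middle piece, replace $u$ by a uniformly close Lipschitz map into the sphere with the same endpoints. We obtain a Lipschitz path $q:[0,1]\to B_j$ that still satisfies the strict inequalities on $E$. Norms along the path are unchanged, so with an affine parametrization of each piece, $\|q(t)\|^2$ decreases at a rate bounded away from zero. Hence, for some $\theta'>0$ and all $t<t'$,
$$q(t)^T(q(t')-q(t))\le\tfrac12\big(\|q(t')\|^2-\|q(t)\|^2\big)\le-\theta'\|q(t')-q(t)\|.$$
After decreasing $\theta'$, compactness shows that every $q(t)$ is $\theta'$-sharp for
$$D(t)\triangleq\operatorname{conv}\big(E\cup q([t,1])\big),$$
and that $Q_j$ is $\theta'$-sharp for $B_j$. The sets $D(t)$ decrease from $D(0)\subseteq B_j$ to $D(1)=A_{j+1}$. By (14), a fine partition of $[0,1]$ gives a finite chain
$$(B_j,Q_j)\to(D(0),Q_j)\to\cdots\to(A_{j+1},\hat P_{j+1}).$$

*The first transition.* By (13), $z_0\triangleq\hat P_1$ is sharp for $A_1$. So $A_1$ lies in a truncated cone with apex $z_0$ whose base is a bounded subset of a hyperplane $\{y\mid z_0^T(y-z_0)=-H\}$, with $H>0$. Enclose this base in a tetrahedron in that hyperplane, and let $D_0$ be the convex hull of the tetrahedron and $z_0$. Then $z_0$ is sharp for $D_0$, and (14) gives $(D_0,z_0)\to(A_1,\hat P_1)$.

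Concatenate all these transitions. Since $C\subseteq B_j\subseteq s_jC$, the sets decrease to $C$. The transitions (17) form the required subsequence. $\square$

From now on $K=D_0$, $x_0=z_0$ and $\alpha=1$, and $\{\varepsilon_k\}\subset(0,1)$ is a fixed sequence satisfying C1. For a smooth convex function $f$, the *run of $f$* is the sequence produced by Algorithm 1 with $F=\nabla f$, implicit steps and $e_k=0$. The $k$th subproblem is strongly monotone with modulus $1-\varepsilon_k$. So the run is unique, and each fixed iterate depends continuously on $\nabla f$ in the uniform norm on $K$.

Fix a convex $C^\infty$ function $\chi:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$ and whose derivatives of each positive order are bounded. Fix a dense sequence $\{\nu_l\}$ of unit vectors. For compact convex $D\subseteq K$, put
$$f_D(x)\triangleq\sum_{l\ge1}2^{-l}\chi\Big(\nu_l^Tx-\max_{y\in D}\nu_l^Ty\Big).$$
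This function is nonnegative, convex and $C^\infty$, and it vanishes exactly on $D$. Its derivatives of each positive order are bounded independently of $D$.

**Lemma 7** *Let $(D,z)\to(D',z')$ be a transition with data $Z$ and $r$, where $D\subseteq K$. Let $f\ge0$ be smooth and convex with zero set $D$, and suppose that its run converges to $z$. Then, for every sufficiently large $m$ and every sufficiently small $c>0$ (depending on $m$), the run of $f+cf_{D'}$ satisfies $\operatorname{dist}(x_k,Z)\le r$ for all $k\ge m$ and converges to $z'$.*

*Proof* Write $d=\operatorname{dist}(\cdot,Z)$ and $\tilde f=f+cf_{D'}$. Suppose that the run of $\tilde f$ has $d(x_k)\le r<d(y)$, where $y=x_{k+1}$. Testing (3) at $w=\Pi_Zy$ gives
$$\nabla\tilde f(y)^T(y-w)+(y-x_k)^T(y-w)\le\varepsilon_ky^T(y-w).$$
Since $\tilde f(w)=0$, the first term is at least $\tilde f(y)\ge f(y)$. By convexity of $d$, the second is at least $d(y)(d(y)-d(x_k))$. Hence
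$$0<f(y)+r(d(y)-r)\le\varepsilon_ky^T(y-\Pi_Zy),\qquad y\in K,\quad d(y)>r.\tag{18}$$
This system does not involve $c$. If it had a solution for infinitely many $k$, a limit $\bar y$ of solutions would satisfy $f(\bar y)=0$, $d(\bar y)=r$ and $\bar y^T(\bar y-\Pi_Z\bar y)\ge0$. That contradicts (T2).

Take $m$ so large that (18) has no solution for $k\ge m$ and that, by (T1), the run of $f$ has $d(x_m)<r$. For small $c$, the run of $\tilde f$ also has $d(x_m)<r$, and hence $d(x_k)\le r$ for all $k\ge m$. The lower-level solution set for $\tilde f$ is $D'$, so (T3) gives $S\cap\Lambda\subseteq\{z'\}$. Proposition 2 now yields $\Lambda=\{z'\}$. $\square$

**Theorem 2** *Let $\alpha>0$, and let $\{\varepsilon_k\}\subset(0,\alpha)$ be any sequence satisfying C1. There are a simplex $K\subset\mathbb R^4$, a point $x_0\in K$, and a convex $C^\infty$ function $f$ with Lipschitz gradient such that the following holds. For $F=\nabla f$, $\Phi(x)=-x$ and $h=0$, the sequence generated by Algorithm 1 with exact implicit steps accumulates at every point of a nondegenerate segment, and no relative interior point of this segment solves (1).*

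*Proof* Dividing $F$ and $\varepsilon_k$ by $\alpha$ reduces the claim to $\alpha=1$. Take the chain of Lemma 6. The run of $f_0=f_{D_0}$ is constant and equal to $z_0$, because $z_0$ is stationary on $K=D_0$.

We construct $f_i=f_{i-1}+c_if_{D_i}$ inductively so that its run converges to $z_i$. Let $Z^i$ and $r^i$ be the data of the $i$th transition. By Lemma 7 and continuous dependence, we can choose $m_i\ge i$, then an arbitrarily small $c_i>0$, and then $n_i>m_i$, so that the run of $f_i$ converges to $z_i$ and satisfies
$$\|x_{m_i}-z_{i-1}\|<1/i,\qquad\|x_{n_i}-z_i\|<1/i,\qquad\operatorname{dist}(x_k,Z^i)<2r^i\quad(m_i\le k\le n_i).\tag{19}$$
These are finitely many strict inequalities. So there is $\beta_i>0$ such that they survive the addition to $f_i$ of any sum $\sum_{l>i}c_lf_{D_l}$ with $c_l\ge0$ and $\sum_{l>i}c_l\le\beta_i$. At stage $i$ we require $c_i\le2^{-i}\min\{1,\beta_1,\dots,\beta_{i-1}\}$.

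The function $f=f_0+\sum_{i\ge1}c_if_{D_i}$ is convex and $C^\infty$, and its Hessian is bounded. Its zero set is $\bigcap_iD_i=C$, so $X=C$. Its run satisfies (19) for every $i$.

Along the subsequence of Lemma 6, this run therefore travels from within $o(1)$ of $P$ to within $o(1)$ of $Q$, while staying within $o(1)$ of $[P,Q]$. Its steps tend to zero by Lemma 1, so every point of $[P,Q]$ is a limit point. Finally, $Q\in X$, and the computation (16) shows that no point strictly between $P$ and $Q$ is stationary on $X$. $\square$

*Remark 2* Theorem 2 shows that several restrictions in Theorem 1 are needed. The mean in (b) cannot be replaced by a limit. Definability in (c)(i) cannot be replaced by $C^\infty$ smoothness of $F$ and $\varphi$. The bound $\dim X\le3$ in (c)(ii) is best possible. The parameters provided by Lemma 4 must depend on $F$. The null set in (d) can be nonempty.

## 6 An application to sum-rate maximization over Nash equilibria

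In the power control game of [16, Sect. 7], the Nash equilibria form the solution set $X$ of an affine VI on a compact polyhedron. This VI is monotone when the normalized interference matrix is positive semidefinite. Assume this, and assume that the noise powers are positive. Take as potential the negative sum-rate
$$\varphi(p)=-\sum_\nu\sum_n\log\big(1+\mathrm{SINR}_n^\nu(p)\big),$$
where $\mathrm{SINR}_n^\nu$, the signal-to-interference-plus-noise ratio of user $\nu$ on channel $n$, is a rational function of the powers $p$.

This potential is smooth near the feasible polyhedron and is definable in the real exponential field. By Theorem 1(c)(i), for all parameters satisfying C1 and C2, the sum-rate converges along the iterates. Moreover, every limit point is a Nash equilibrium that is stationary for the sum-rate over the set of all equilibria.

With explicit steps, each subproblem has the form of [16, (48)], with $\nabla\varphi(p_k)$ in place of the constant gradient of the linear surrogate. For sufficiently large $\alpha$, the distributed Jacobi method of [16, Sect. 5] therefore solves it. The additional cost is that the users must exchange enough information to evaluate $\nabla\varphi(p_k)$ once per outer iteration.

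## 7 Conclusions

On a compact set, the Prox-Tikhonov iterates asymptotically follow the projected dynamics of the upper level on the solution set of the lower-level VI, whether or not the upper level is monotone. For potentials obeying the chain rule, this gives convergence to the solution set in a weighted mean, and convergence of the full sequence to that set in the cases listed in Theorem 1. For smooth potentials and prescribed parameters, the latter conclusion holds for all monotone lower levels with $\dim X\le3$ and can fail when $\dim X=4$. The results are asymptotic, and in the nonconvex case they concern stationary points. We have not addressed convergence to solutions for nonmonotone upper levels without a potential.
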